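\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\Mart}{\mathscr{M}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Existence of location--scale $q$-Bass martingales\\ with prescribed conditional mean and variance}
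\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-Bass martingale matches two marginals by applying one monotone map to a randomly shifted reference variable. We show that a random change of scale makes it possible to prescribe the conditional variance as well. Given a law $\nu$, a strictly convex function $L$ and a reference variable $Z$ with atomless conditional law, we construct $Y=T(A+\Sigma Z)$ with law $\nu$ and with prescribed conditional expectations of $Y$ and $L(Y)$, for all integrable and irreducible data. Here $T$ is deterministic and non-decreasing, and $A,\Sigma$ are known at the initial date. For logarithmic $L$, this is an exact joint S\&P~500/VIX calibration of the reference model to such data. The proof is by degree theory. For an independent Cauchy reference and square-integrable data the solution is unique, while in general uniqueness can fail with four initial states.
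\end{abstract}

\section{Introduction}

Bass's solution of the Skorokhod embedding problem \cite{Ba83} is built on a martingale whose terminal value is a monotone function of a Gaussian variable. A non-trivial initial law can be matched by adding a random shift $A$, known at the initial date. The terminal value is then $T(A+Z)$, with $Z$ Gaussian and $T$ non-decreasing. Such martingales solve the martingale Benamou--Brenier problem \cite{BBHK20,BBST23}, and they underlie the Bass local volatility model \cite{CH21,AMP25}.

Tschiderer \cite{Ts24} replaced the Gaussian law of $Z$ by a general reference measure $q$. On the real line, for absolutely continuous $q$ and irreducible marginals, Acciaio and Marini proved that these $q$-Bass martingales exist. They first treated finitely supported initial laws \cite{AM26a}, by parametrizing all admissible ones, and then general initial laws \cite{AM26b}. State-dependent references were introduced by Marini \cite{Ma26} and, independently, by Beiglb\"ock, Hasenbichler and Pammer; see the discussion in \cite{Ma26}.

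In these constructions the shift is spent on the martingale condition, and the conditional variance is an output. Markets, however, quote options on it. If $X$ and $Y$ denote the S\&P~500 at two dates that are $\tau=30$ days apart, the squared VIX at the first date is the conditional expectation of $-\frac2\tau\log(Y/X)$; see \cite{GMN17}. Fitting options on both indices is the joint calibration problem. It has been approached by entropy minimization \cite{Gu24} and by semimartingale transport \cite{GLOW22}. In \cite{GB24} the entropic model is extended to continuous time by an interpolation of Bass type, with a separate map for each initial state. Here we show that a \emph{single} monotone map suffices, for every reference with atomless conditional law, once the group of translations is replaced by the affine group.

\paragraph{The calibration problem.}
Throughout, $J\subseteq\RR$ is an open interval, $L:J\to\RR$ is strictly convex, and $\Gamma(y):=(y,L(y))$. The terminal law $\nu$ satisfies $\nu(J)=1$ and $\int|\Gamma|\,d\nu<\infty$, and we set $\bar\nu:=\Gamma_\#\nu$. On a probability space we are given a $\sigma$-field $\Gcal$, the information at the initial date, and a $\Gcal$-measurable vector $\xi=(X,W)$ with law $\mu\in\Prob_1(\RR^2)$. We look for $Y$ such that
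\begin{equation}\label{eq:problem}
 Y\sim\nu,\qquad \EE[Y\mid\Gcal]=X,\qquad \EE[L(Y)\mid\Gcal]=W.
\end{equation}
The difference $W-L(X)$ is the conditional variance if $L(y)=y^2$, and the squared VIX if $L=-\frac2\tau\log$. The last two conditions read $\EE[\Gamma(Y)\mid\Gcal]=\xi$, so the convex order $\mu\preceq_c\bar\nu$ is necessary. This lifting to the plane is familiar from \cite{GMN17}.

\paragraph{The location--scale $q$-Bass martingale.}
A \emph{reference variable} is a real random variable $Z$ whose conditional law $q$ given $\Gcal$ is a.s.\ atomless. The measure $q$ may be random. For instance, $Z$ may be the terminal log-price in a stochastic volatility model.

\begin{definition}[Location--scale $q$-Bass martingale]\label{def:bass}
A solution $Y$ of \eqref{eq:problem} defines a location--scale $q$-Bass martingale $(X,Y)$ if there are $\Gcal$-measurable variables $A\in\RR$ and $\Sigma>0$ such that
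\[
 Y=T(A+\Sigma Z),\qquad T=Q_\nu\circ F_\beta,
\]
where $\beta$ is the law of $A+\Sigma Z$. The law of $(A,\Sigma)$ is called the Bass measure.
\end{definition}

For $\Sigma=1$ this is the form of a $q$-Bass martingale. If $Z=B_1$ for a Brownian motion $B$ independent of $\Gcal$, the associated continuous martingale is $u(A+\Sigma B_t,\Sigma^2(1-t))$, where $u(x,r)=\EE\,T(x+\sqrt r Z)$. As in the classical Bass model, one solution of the heat equation describes the dynamics from every initial state.

\paragraph{Irreducibility.}
For $\eta\in\Prob_1(\RR)$ let $U_\eta(p):=\int_0^pQ_\eta(u)\,du$. On the line, irreducibility is a strict inequality between these functions \cite[Proposition~1.8]{AM26a}. We impose it in every direction. For a unit vector $\theta\in\RR^2$, let $\mu_\theta$ and $\bar\nu_\theta$ be the images of $\mu$ and $\bar\nu$ under $\langle\theta,\cdot\rangle$. Let $\Ocal:=\{(x,w):x\in J,\ w>L(x)\}$ and $m:=\mean(\bar\nu)$.

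\begin{definition}[$L$-irreducibility]\label{def:irr}
The pair $(\mu,\nu)$ is $L$-irreducible if $\mu(\Ocal)=1$, $\mean(\mu)=m$, and
\[
 U_{\mu_\theta}(p)>U_{\bar\nu_\theta}(p)\qquad\text{for all unit vectors $\theta$ and all }p\in(0,1).
\]
\end{definition}

\begin{proposition}\label{prop:irr}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $(\mu,\nu)$ is $L$-irreducible, then $\nu$ is not carried by two points. The pair remains $L$-irreducible when $\xi$ is replaced by a conditional expectation of $\xi$, or by $m+s(\xi-m)$ with $s\in[0,1]$.
\item Let $(\mu,\nu)$ be $L$-irreducible and let $Y$ solve \eqref{eq:problem}. Let $E\in\Gcal$ and $-\infty\le y_-\le y_+\le\infty$. If a.s.\ $Y\in[y_-,y_+]$ on $E$ and $Y\notin(y_-,y_+)$ outside $E$, then $\PP(E)\in\{0,1\}$.
\item Suppose that $\nu$ is not carried by two points, and that \eqref{eq:problem} has a solution for which the conditional law $\pi$ of $\Gamma(Y)$ given $\Gcal$ satisfies $\hull(\pi)=\hull(\bar\nu)$ a.s. Then $(\mu,\nu)$ is $L$-irreducible.
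\end{enumerate}
\end{proposition}

Here $\hull$ denotes the closed convex hull of the support. See Appendix~\ref{app} for the proof. By (iii), apart from two-point laws, the data are $L$-irreducible as soon as they come from some model whose conditional laws have the same support as $\nu$.

\subsection{Main contributions}

Our main result requires no moments and no density of the reference. It requires nothing of $\mu$ and $\nu$ beyond irreducibility and the integrability needed to state \eqref{eq:problem}.

\begin{theorem}[Existence]\label{thm:main}
Let $(\mu,\nu)$ be $L$-irreducible. Then, for every reference variable $Z$, there exists a location--scale $q$-Bass martingale, and $(A,\Sigma)$ can be chosen as a Borel function of $(\xi,q)$.

Conversely, suppose that $\supp(q)=\RR$ a.s.\ and that $\nu$ is not carried by two points. If a location--scale $q$-Bass martingale exists, then $(\mu,\nu)$ is $L$-irreducible.
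\end{theorem}

This does not follow from the theory of Bass martingales in $\RR^2$ applied to $(\mu,\bar\nu)$. That theory uses a two-dimensional noise and the gradient of a convex function of two variables. In Theorem~\ref{thm:main} both the noise and the map are scalar.

Combined with the decomposition of De March and Touzi \cite{DT19}, the theorem covers all feasible data. It can also be iterated over several dates.

\begin{corollary}[Reducible data]\label{cor:reducible}
Let $\mu\preceq_c\bar\nu$ and let $Z$ be a reference variable. There are a solution $Y$ of \eqref{eq:problem}, an at most countable partition into events $\Omega_0,\Omega_1,\ldots\in\Gcal$, and $\Gcal$-measurable $A$ and $\Sigma>0$ with the following properties. On $\Omega_j$, $j\ge1$, one has $Y=T_j(A+\Sigma Z)$ with $T_j$ non-decreasing. On $\Omega_0$, the conditional law of $Y$ is carried by at most two points and is the same for all solutions of \eqref{eq:problem}.
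\end{corollary}

\begin{corollary}[Joint calibration at several dates]\label{cor:dates}
Let $(\Fcal_t)$ be a filtration and $0=t_0<\dots<t_N$. Let $(\mu_{j-1},\nu_j)$, $1\le j\le N$, be $L$-irreducible pairs such that $\mu_0$ is a Dirac mass and $\mu_j$ has first marginal $\nu_j$ for $1\le j<N$. Let $Z_j$, $j\le N$, and $R_j$, $j<N$, be real $\Fcal_{t_j}$-measurable variables with atomless conditional laws given $\Fcal_{t_{j-1}}$ and $\Fcal_{t_{j-1}}\vee\sigma(Z_j)$, respectively. Then there is an $(\Fcal_t)$-martingale $S$ such that, for $1\le j\le N$,
\[
 S_{t_j}=T_j(A_j+\Sigma_jZ_j)\sim\nu_j,\qquad
 \bigl(S_{t_{j-1}},\,\EE[L(S_{t_j})\mid\Fcal_{t_{j-1}}]\bigr)\sim\mu_{j-1},
\]
where $T_j$ is non-decreasing and $A_j$ and $\Sigma_j>0$ are $\Fcal_{t_{j-1}}$-measurable. In a Brownian filtration, $S$ has a continuous version.
\end{corollary}

One may take for $Z_j$ and $R_j$ the price and the volatility in a reference model. If the dates are thirty days apart and $L=-\frac2\tau\log$, then $S$ reproduces the S\&P~500 and VIX smiles encoded in the $\nu_j$ and $\mu_j$. Vanilla options determine only the separate laws of the two indices. Any coupling of these laws which gives an $L$-irreducible pair can be used.

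We next turn to uniqueness. Replacing $(A,\Sigma)$ by $(b+cA,c\Sigma)$, with constants $b\in\RR$ and $c>0$, does not change $Y$. For the Cauchy law this is the only freedom, and the solution is optimal for a transport problem. For a continuous martingale $N$ in $\RR^2$, put
\[
 \Scal(N):=\EE\int_0^\infty\sqrt{\det\bigl(d\langle N\rangle_t/dk_t\bigr)}\,dk_t,\qquad k:=\tr\langle N\rangle.
\]

\begin{theorem}[Uniqueness and optimality for the Cauchy reference]\label{thm:cauchy}
Let $(\mu,\nu)$ be $L$-irreducible with $\int|\Gamma|^2d\nu<\infty$, and let $Z$ be standard Cauchy and independent of $\Gcal$. Then the location--scale $q$-Bass martingale is a.s.\ unique, and $(A,\Sigma)$ is unique up to the above transformations.

Moreover, let $H$ be the Poisson extension of $\Gamma\circ T$ to the upper half-plane, and let $B$ be a planar Brownian motion started at $(A,\Sigma)$ and stopped on the real axis. Then $H(B)$ maximizes $\Scal$ among all $L^2$-bounded continuous martingales with $N_0\sim\mu$ and $N_\infty\sim\bar\nu$.
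\end{theorem}

\begin{theorem}[Failure of uniqueness]\label{thm:nonunique}
In each of the following cases, with $Z$ independent of $\Gcal$, there is an $L$-irreducible pair which admits two location--scale $q$-Bass martingales with different laws of $(\xi,Y)$:
\begin{enumerate}[label=(\alph*)]
\item $q$ is standard Gaussian and $L$ is a suitable strictly convex function on $\RR$;
\item $L(y)=y^2$ and $q$ has a suitable smooth positive density.
\end{enumerate}
In both cases $\mu$ is carried by at most four points and $\nu$ by seven.
\end{theorem}

Thus the martingales of Theorem~\ref{thm:main} cannot in general be characterized as the minimizers of a strictly convex problem. We do not know whether uniqueness holds when $q$ is Gaussian and $L$ is quadratic or logarithmic.

\paragraph{Why location and scale?}
When two affine images of the reference drift apart, one of them looks like a point from the other, possibly a point at infinity. After the monotone map is applied, it occupies an interval of values of $Y$, and the other occupies the complement. Intervals are precisely the sets that half-planes cut from the convex curve $\Gamma$. So a degeneration of the parameters produces a splitting that irreducibility forbids, and the parametrization is proper. Its degree is then computed by a homotopy. The plan of first parametrizing the finitely supported data and then approximating is that of \cite{AM26a,AM26b}, but the concave potential and the monotonicity used there are not available here.

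The match between degenerations and constraints is special. With a third conditional moment it fails, however many linear parameters are allowed.

\begin{proposition}[Three moments cannot be matched]\label{prop:three}
Let $\nu$ be uniform on $[0,1]$, let $Z$ be standard Gaussian in $\RR^d$, and let $V$ be a finite-dimensional vector space of real-analytic functions on $\RR^d$. There are laws $\pi_1,\pi_2$, equivalent to $\nu$ and with average $\nu$, for which the following is impossible: for some $g_1,g_2\in V$ and some non-decreasing $T$, the laws of $T(g_1(Z))$ and $T(g_2(Z))$ have average $\nu$ and the same first three moments as $\pi_1$ and $\pi_2$, respectively.
\end{proposition}

Section~\ref{sec:atomic} treats finitely many initial states. The existence results are proved in Section~\ref{sec:existence}, Theorems~\ref{thm:cauchy} and~\ref{thm:nonunique} in Section~\ref{sec:uniqueness}, and Proposition~\ref{prop:three} in Appendix~\ref{app}.

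\paragraph{Notations.}
The set $\Prob(\RR^d)$ of probability measures carries the weak topology, and $\Prob_1(\RR^d)$ consists of those with a finite first moment. The standard Gaussian law is $\gamma$. The distribution function of $\eta\in\Prob(\RR)$ is $F_\eta$ and its left-continuous quantile function is $Q_\eta$. We put $Q_\nu(0):=\inf J$ and $Q_\nu(1):=\sup J$. The set of martingale couplings of $\mu$ and $\bar\nu$ is $\Mart(\mu,\bar\nu)$, and $\pi_x$ denotes the kernel of a coupling $\pi$. We identify $\HH:=\RR\times(0,\infty)$ with the group of increasing affine maps $g(z)=a+\sigma z$. For a non-decreasing $T$ and $\kappa\in\Prob(\RR)$ we write
\[
 \Phi_T(g,\kappa):=\int\Gamma\bigl(T(g(z))\bigr)\,\kappa(dz),
\]
whenever $T\circ g$ is $\kappa$-a.e.\ $J$-valued and the integral converges absolutely.

\section{The $n$-atomic location--scale $q$-Bass maps}\label{sec:atomic}

It is convenient to state the problem in terms of laws. We call a random element $(\xi,q,g)$ of $\RR^2\times\Prob(\RR)\times\HH$ a \emph{Bass triple} if $q$ is a.s.\ atomless and
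\begin{equation}\label{eq:triple}
 \xi=\Phi_T(g,q)\quad\text{a.s.},\qquad\text{where } T=Q_\nu\circ F_\beta,\quad\beta=\EE[g_\#q].
\end{equation}
Since $\beta$ is atomless, $T_\#\beta=\nu$, and therefore $\Phi_T(g,q)$ is a.s.\ well defined. If $(\xi,q,g)$ is a Bass triple and $h\in\HH$ is deterministic, then $(\xi,q,h\circ g)$ is a Bass triple too.

\begin{definition}[$n$-atomic location--scale $q$-Bass map]\label{def:map}
Fix weights $p_1,\dots,p_n>0$ with sum one and atomless laws $q_1,\dots,q_n$. For $\bg=(g_1,\dots,g_{n-1})\in\HH^{n-1}$ put $g_n:=\id$ and
\[
 \beta_\bg:=\sum_{i=1}^np_i\,(g_i)_\#q_i,\qquad T_\bg:=Q_\nu\circ F_{\beta_\bg},\qquad f_i(\bg):=\Phi_{T_\bg}(g_i,q_i).
\]
We call $f=(f_1,\dots,f_n)$ the $n$-atomic location--scale $q$-Bass map.
\end{definition}

Note that $\sum_ip_if_i=m$. The aim of this section is the following result.

\begin{theorem}\label{thm:atomic}
Let $x_1,\dots,x_n\in\RR^2$, not necessarily distinct, be such that $(\sum_ip_i\delta_{x_i},\nu)$ is $L$-irreducible. Then $f(\bg)=(x_1,\dots,x_n)$ for some $\bg\in\HH^{n-1}$.
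\end{theorem}

\subsection{Injectivity and compactness}

The first ingredient is a form of the cut criterion of Karlin and Novikoff \cite{KN63}.

\begin{lemma}\label{lem:cut}
Let $T:\RR\to[-\infty,\infty]$ be non-decreasing, $\kappa\in\Prob(\RR)$ and $g,g'\in\HH$. If $\Phi_T(g,\kappa)$ and $\Phi_T(g',\kappa)$ are defined and equal, then $T\circ g=T\circ g'$ $\kappa$-a.e.
\end{lemma}

\begin{proof}
Let $Z\sim\kappa$, $Y=T(g(Z))$ and $Y'=T(g'(Z))$. If $Y-Y'$ has a constant sign, the equality of the means gives the claim. Otherwise the graphs of $g$ and $g'$ cross at a point $z_0$, and we may assume that $g$ has the larger slope. With $c:=T(g(z_0))$,
\[
 Y\le Y'\le c\ \text{ on }\{Z\le z_0\},\qquad c\le Y'\le Y\ \text{ on }\{Z\ge z_0\}.
\]
Both events have positive probability, so $c\in J$. Let $\widetilde L$ be $L$ minus a supporting line at $c$. This function is strictly decreasing to the left of $c$ and strictly increasing to the right. Hence $\widetilde L(Y)\ge\widetilde L(Y')$, with equality only where $Y=Y'$. The two sides have the same expectation, so $Y=Y'$ a.s.
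\end{proof}

The second ingredient says that Bass triples cannot degenerate near irreducible data. It will be used both for the degree argument and for the passage to general $\mu$.

\begin{proposition}[Compactness modulo the affine group]\label{prop:compact}
Let $(\xi_k,q_k,g_k)$ be Bass triples, and suppose that $(\xi_k,q_k)$ converges in law to $(\xi,q)$. Assume that $q$ is a.s.\ atomless and that $\xi\sim\mu$, with $(\mu,\nu)$ $L$-irreducible. Then there are $h_k\in\HH$ such that a subsequence of $(\xi_k,q_k,h_k\circ g_k)$ converges in law in $\RR^2\times\Prob(\RR)\times\HH$ to a Bass triple.
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.} Let $\beta_k$ and $T_k$ be as in \eqref{eq:triple}. As $\beta_k$ is atomless, its L\'evy concentration function $l\mapsto\max_x\beta_k([x,x+l])$ increases continuously from $0$ to $1$. After composing $g_k$ with a suitable $h_k$, we may thus assume that
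\begin{equation}\label{eq:normal}
 \beta_k([x,x+1])\le\beta_k([0,1])=\tfrac12\qquad\text{for all }x\in\RR.
\end{equation}
Let $Z_k$ have conditional law $q_k$ given the triple, and put $B_k:=g_k(Z_k)$ and $Y_k:=T_k(B_k)\sim\nu$.

\emph{Step 2: passage to the limit.} Let $\overline\HH$ be the compactification of $\RR\times[0,\infty)$ by a half-circle of directions at infinity. If $g$ is the point at infinity in the direction $(a,\sigma)$, define $g(z)=+\infty$ when $a+\sigma z\ge0$ and $g(z)=-\infty$ otherwise. The map $(g,z)\mapsto g(z)\in[-\infty,\infty]$ is continuous, except at points where $g$ is at infinity and $a+\sigma z=0$. For each $g$ there is at most one such $z$.

The laws $\EE[q_k]$ of $Z_k$ converge. Hence a subsequence of $(\xi_k,q_k,g_k,Z_k,Y_k)$ converges in law to some $(\xi,q,g,Z,Y)$, with $g\in\overline\HH$ and $Y\sim\nu$. Let $\Gcal':=\sigma(\xi,q,g)$. For bounded continuous $\chi$ and $\psi$ we have
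\[
 \EE\Bigl[\chi(\xi_k,q_k,g_k)\Bigl(\psi(Z_k)-\int\psi\,dq_k\Bigr)\Bigr]=0,\qquad
 \EE\bigl[\chi(\xi_k,q_k,g_k)\bigl(\Gamma(Y_k)-\xi_k\bigr)\bigr]=0.
\]
Both identities pass to the limit. For the second, note that the $\Gamma(Y_k)$ have a fixed integrable law, so that they and their conditional expectations $\xi_k$ are uniformly integrable. Thus $Z$ has conditional law $q$ given $\Gcal'$, and $\EE[\Gamma(Y)\mid\Gcal']=\xi$.

Since $q$ is atomless, $(g,Z)$ is a.s.\ a continuity point of the evaluation map. Therefore $(B_k,Y_k)$ converges in law to $(B,Y)$, where $B:=g(Z)$. This pair is comonotone, as a limit of comonotone pairs: its support contains no points $(b,y),(b',y')$ with $b<b'$ and $y>y'$.

\emph{Step 3: the limit does not degenerate.} Let $I\subseteq[-\infty,\infty]$ be an interval. We claim that
\begin{equation}\label{eq:zeroone}
 \text{if $E=\{B\in I\}$ is a.s.\ equal to an event in $\Gcal'$, then $\PP(E)\in\{0,1\}$.}
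\end{equation}
Indeed, suppose that $\PP(E)>0$, and let $y_-$ and $y_+$ be the essential infimum and supremum of $Y$ on $E$. By comonotonicity, $Y\le y_-$ when $B$ lies to the left of $I$, and $Y\ge y_+$ when $B$ lies to the right of $I$. So Proposition~\ref{prop:irr}(ii) applies.

First take $I=\RR$. The event $\{B\in\RR\}$ says that $g$ is not at infinity, and by \eqref{eq:normal} its probability is at least $\PP(B\in[0,1])\ge\frac12$. Hence a.s.\ $g=(A,\Sigma)\in\RR\times[0,\infty)$.

Next take $I=\{x\}$ with $x\in\RR$. Since $q$ is atomless, $\{B=x\}=\{A=x,\ \Sigma=0\}$ a.s. By \eqref{eq:normal}, its probability is at most $\PP(|B-x|<\frac12)\le\frac12$, so it is zero. The law $\beta$ of $B$ is therefore atomless, and comonotonicity gives $Y=T(B)$ with $T=Q_\nu\circ F_\beta$.

Finally, on $\{\Sigma=0\}$ we have $Y=T(A)$, and thus $\xi=\Gamma(T(A))\notin\Ocal$. Since $\mu(\Ocal)=1$, it follows that $g\in\HH$ a.s. The identity $\EE[\Gamma(Y)\mid\Gcal']=\xi$ is now \eqref{eq:triple}.
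\end{proof}

\subsection{Proof of Theorem~\ref{thm:atomic}}

The case $n=1$ is trivial, so let $n\ge2$. In the coordinates $(a_i,\log\sigma_i)$, the space $\HH^{n-1}$ becomes $\RR^{2n-2}$, with origin $(\id,\dots,\id)$. We use the homotopy invariance of the Brouwer degree, and the fact that a continuous injection of a closed ball has degree $\pm1$ at the image of each interior point \cite{Ll78}.

\emph{Step 1: deformation of the data.} For $s\in[0,1]$ put
\[
 q_i^s:=sq_i+(1-s)\gamma,\qquad x_i^s:=m+s(x_i-m).
\]
Let $f^s$ be the map of Definition~\ref{def:map} for the laws $q_i^s$, and define
\[
 \Psi^s(\bg):=\bigl(f_i^s(\bg)-f_n^s(\bg)-x_i^s+x_n^s\bigr)_{i<n}\in\RR^{2n-2}.
\]
Since $\sum p_if_i^s=m=\sum p_ix_i^s$, we have $\Psi^s(\bg)=0$ if and only if $f_i^s(\bg)=x_i^s$ for all $i$.

The map $(s,\bg)\mapsto\Psi^s(\bg)$ is continuous. To see this, let $\kappa_i$ be the image of $q_i^s$ under $F_{\beta_\bg}\circ g_i$, so that $f_i^s(\bg)=\int\Gamma\circ Q_\nu\,d\kappa_i$. The measure $\kappa_i$ is weakly continuous in $(s,\bg)$, because distribution functions converge uniformly when their limit is continuous. Moreover $\sum p_i\kappa_i$ is Lebesgue measure on $[0,1]$, so $\kappa_i$ has density at most $1/p_i$. It remains to approximate $\Gamma\circ Q_\nu$ in $L^1(0,1)$ by continuous functions on $[0,1]$.

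The zeros of $\Psi^s$ are bounded uniformly in $s$. Indeed, let $\Psi^{s_k}(\bg_k)=0$ with $s_k\to s$. The variable which equals $(x_i^{s_k},q_i^{s_k},g_{k,i})$ with probability $p_i$ is a Bass triple. The limiting data are $L$-irreducible by Proposition~\ref{prop:irr}(i). By Proposition~\ref{prop:compact}, and since the weights are fixed, each $h_k\circ g_{k,i}$ converges in $\HH$ along a subsequence. For $i=n$ this says that $h_k$ converges in $\HH$. Hence so does each $g_{k,i}$.

Fix an open ball $\mathcal B$, centred at the origin, that contains all these zeros. Then
\[
 \deg(\Psi^1,\mathcal B,0)=\deg(\Psi^0,\mathcal B,0).
\]

\emph{Step 2: freezing the monotone map.} Now all references equal $\gamma$, and $T_\bg$ maps $\RR$ into $J$. Choose a continuous, strictly increasing $T_*$ from $\RR$ into a compact subinterval of $J$. For $r\in[0,1]$ put
\[
 T^r_\bg:=(1-r)T_\bg+rT_*,\qquad
 \Theta^r(\bg):=\bigl(\Phi_{T^r_\bg}(g_i,\gamma)-\Phi_{T^r_\bg}(\id,\gamma)\bigr)_{i<n}.
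\]
Then $\Theta^0=\Psi^0$. To check continuity, let $Z\sim\gamma$. Along a convergent sequence of parameters $(r,\bg)$, the variables $T^r_\bg(g_i(Z))$ converge a.s., because $Q_\nu$ has at most countably many discontinuities. By convexity of $L$ we have $|\Gamma\circ T^r_\bg|\le C(1+|\Gamma\circ T_\bg|)$, with $C$ independent of $(r,\bg)$. The law of $T_\bg(g_i(Z))$ is at most $\nu/p_i$. This gives uniform integrability, so $\Theta$ is continuous.

For $r>0$ the map $T^r_\bg$ is strictly increasing. By Lemma~\ref{lem:cut}, the only zero of $\Theta^r$ is then the origin. Thus no $\Theta^r$, $r\in[0,1]$, vanishes on $\partial\mathcal B$. For $r=1$ the map $T^1_\bg=T_*$ does not depend on $\bg$, and Lemma~\ref{lem:cut} shows that $\Theta^1$ is injective. Consequently
\[
 \deg(\Psi^1,\mathcal B,0)=\deg(\Theta^1,\mathcal B,0)=\pm1,
\]
and $\Psi^1$ has a zero. \qed

\section{Existence of the Bass measure}\label{sec:existence}

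\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose finite $\sigma$-fields $\Gcal_k$ increasing to $\sigma(\xi,q)$, and put $\xi_k:=\EE[\xi\mid\Gcal_k]$ and $q_k:=\EE[q\mid\Gcal_k]$. The measures $q_k$ are atomless. By Proposition~\ref{prop:irr}(i) and Theorem~\ref{thm:atomic}, there are $\Gcal_k$-measurable $g_k$ such that $(\xi_k,q_k,g_k)$ is a Bass triple. By martingale convergence, $(\xi_k,q_k)\to(\xi,q)$ a.s. Proposition~\ref{prop:compact} yields a Bass triple whose first two components have the law of $(\xi,q)$. Let $T$ be its monotone map.

The third component may contain extra randomness, which we now remove. By disintegration, the triple has the law of $(\xi,q,G(\xi,q,U))$, where $G$ is Borel and $U$ is an independent uniform variable on an extension of the space. By Fubini's theorem, there is $u\in(0,1)$ such that $g:=G(\xi,q,u)$ satisfies $\Phi_T(g,q)=\xi$ a.s. Lemma~\ref{lem:cut} shows that, almost surely,
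\[
 T\circ g=T\circ G(\xi,q,U)\qquad q\text{-a.e.}
\]
Hence $Y:=T(g(Z))$ has law $\nu$, and $\EE[\Gamma(Y)\mid\Gcal]=\Phi_T(g,q)=\xi$. The law $\beta$ of $g(Z)$ is atomless and $Y$ is a non-decreasing function of $g(Z)$, so $Y=Q_\nu(F_\beta(g(Z)))$ a.s. This proves existence, with $(A,\Sigma)=g$.

For the converse, let $I\subseteq J$ be an open interval. The measures $\beta$ and $g_\#q$ are atomless and have full support. Each of them therefore charges the interval $T^{-1}(I)$ exactly when it has positive length. So the conditional law of $Y$ has a.s.\ the same support in $J$ as $\nu$, and Proposition~\ref{prop:irr}(iii) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reducible}]
By \cite[Theorem~2.1]{DT19}, there are $\widehat\pi\in\Mart(\mu,\bar\nu)$ and a partition of $\RR^2$ into relatively open convex cells $I(x)\ni x$ such that, for every $\pi\in\Mart(\mu,\bar\nu)$,
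\[
 \hull(\pi_x)\subseteq\hull(\widehat\pi_x)=\overline{I(x)}\qquad\text{for $\mu$-a.e.\ }x.
\]
At most countably many cells are two-dimensional. Let $I_1,I_2,\dots$ be those of positive $\mu$-measure. Put $\Omega_j:=\{\xi\in I_j\}$ and $\mu_j:=\mu(\cdot\mid I_j)$, and define $\nu_j$ by $\Gamma_\#\nu_j=\int\widehat\pi_x\,\mu_j(dx)$. Then $\hull(\Gamma_\#\nu_j)=\overline{I_j}$, so $(\mu_j,\nu_j)$ is $L$-irreducible by Proposition~\ref{prop:irr}(iii). We define $Y$ on $\Omega_j$ by applying Theorem~\ref{thm:main} under $\PP(\cdot\mid\Omega_j)$.

On the remaining event $\Omega_0$, the set $\overline{I(\xi)}$ a.s.\ lies in a line, and so contains at most two points of $\Gamma(J)$. For any solution of \eqref{eq:problem}, the conditional law of $\Gamma(Y)$ is carried by these points and has mean $\xi$. It therefore equals $\widehat\pi_\xi$. We realize this law by a quantile transform of $F_q(Z)$, which is uniform and independent of $\Gcal$.
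\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dates}]
Let $\xi_0$ be the atom of $\mu_0$. Given an $\Fcal_{t_{j-1}}$-measurable $\xi_{j-1}\sim\mu_{j-1}$, Theorem~\ref{thm:main} provides $S_{t_j}=T_j(A_j+\Sigma_jZ_j)\sim\nu_j$ with $\EE[\Gamma(S_{t_j})\mid\Fcal_{t_{j-1}}]=\xi_{j-1}$. If $j<N$, evaluate the conditional distribution function of $R_j$ at $R_j$. This gives a uniform variable $U_j$ independent of $\Fcal_{t_{j-1}}\vee\sigma(Z_j)$, and hence of $S_{t_j}$. Let $W_j$ be the $U_j$-quantile of $\mu_j(dw\mid x=S_{t_j})$. Then $\xi_j:=(S_{t_j},W_j)\sim\mu_j$, and the induction continues. Finally put $S_t:=\EE[S_{t_N}\mid\Fcal_t]$.
\end{proof}

\section{Uniqueness of the Bass measure}\label{sec:uniqueness}

We shall use the following observation twice. Suppose that $q$ is deterministic with a positive density, that $\nu$ is not carried by two points, and that $T$ is as in Definition~\ref{def:bass}. Then
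\begin{equation}\label{eq:inj}
 g\mapsto\Phi_T(g,q)\quad\text{is injective on the subset of $\HH$ where it is defined.}
\end{equation}
Indeed, two sublevel sets of $T$ are half-lines with distinct finite endpoints $t_1,t_2$. If $g$ and $g'$ have the same image, then $T\circ g=T\circ g'$ a.e.\ by Lemma~\ref{lem:cut}. So $g^{-1}$ and $g'^{-1}$ agree at $t_1$ and $t_2$, and $g=g'$.

\subsection{The Cauchy reference}

In this subsection the assumptions of Theorem~\ref{thm:cauchy} are in force, and $D$ is the interior of $\hull(\bar\nu)$. It is non-empty by Proposition~\ref{prop:irr}(i). Consider a location--scale $q$-Bass martingale and put $\varphi:=\Gamma\circ T$. Since $\beta$ has full support, $\varphi$ is locally bounded on $\RR$, and $\varphi(\RR)$ is a dense subset of $\supp(\bar\nu)$. The function $\varphi$ is square-integrable for one Cauchy law, hence for all of them. As $g_\#q$ is the harmonic measure of $\HH$ seen from $g$, the Poisson extension of $\varphi$ is $H(g)=\Phi_T(g,q)$.

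The next lemma is a version of the Rad\'o--Kneser--Choquet theorem \cite[Chapter~3]{Du04}. We give a proof because $\varphi$ may be discontinuous and unbounded. The passage from harmonic maps to the Monge--Amp\`ere equation is classical and goes back to J\"orgens \cite{Jo54}.

\begin{lemma}\label{lem:harmonic}
The map $H$ is a diffeomorphism from $\HH$ onto $D$. With $P:=\mathrm{D}H$, there is a smooth convex function $u$ on $D$ such that
\begin{equation}\label{eq:MA}
 \nabla^2u\circ H=|\det P|\,(PP^{\mathsf T})^{-1}.
\end{equation}
In particular, $\det\nabla^2u=1$.
\end{lemma}

\begin{proof}
No line contains almost all values of $\varphi$, so $H(\HH)\subseteq D$. The map is injective by \eqref{eq:inj}. To see that it is proper, suppose that $H(g_k)\to x\in D$ while $g_k$ tends to a point $t\in\RR\cup\{\infty\}$ of the boundary of $\HH$.

If $t\in\RR$, choose a non-constant affine function $\ell$ that is non-negative on $\varphi(\RR)$ and vanishes at $\varphi(t-)$ and $\varphi(t+)$. It is given by a chord or a supporting line of $L$. Then $\ell\circ\varphi$ has limit zero at $t$, so $\ell(H(g_k))\to0$. This contradicts $\ell>0$ on $D$.

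If $t=\infty$, choose $R$ such that $x$ is interior to the convex hull of $\varphi([-R,R])$. The chord through $\varphi(\pm R)$ gives a non-constant affine $\ell$ with $\ell\circ\varphi\le0$ on $[-R,R]$ and $\ell\circ\varphi\ge0$ elsewhere. Thus $\ell(x)<0$. But the harmonic measure of $[-R,R]$ seen from $g_k$ tends to zero, which gives $\ell(x)\ge0$.

So $H$ is proper, and by invariance of domain it is a homeomorphism onto $D$. Lewy's theorem \cite[Section~2.2]{Du04} states that an injective planar harmonic map has a non-vanishing Jacobian. Hence $H$ is a diffeomorphism.

Let $\widetilde H_1,\widetilde H_2$ be harmonic conjugates of the components of $H$. By the Cauchy--Riemann equations, $K:=(-\widetilde H_2,\widetilde H_1)$ has derivative $(\det P)(P^{\mathsf T})^{-1}$. The derivative of $K\circ H^{-1}$ is therefore the symmetric matrix $(\det P)(PP^{\mathsf T})^{-1}$. Thus $K\circ H^{-1}$ is a gradient on the convex set $D$. Multiplying its potential by the constant sign of $\det P$ gives $u$.
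\end{proof}

In particular $\mu(D)=1$. Fix $x_0\in D$ and subtract an affine function from $u$, so that $u\ge0=u(x_0)$. Extend $u$ to a lower semicontinuous convex function on $\overline D$. It need not be integrable, and for this reason we need the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gap}
Let $\mu(D)=1$, and let $u:\overline D\to[0,\infty]$ be convex, lower semicontinuous, finite on $D$ and finite $\bar\nu$-a.e. Then
\[
 \int\Bigl(\int u\,d\pi_x-u(x)\Bigr)\mu(dx)\in[0,\infty]
\]
has the same value for all $\pi\in\Mart(\mu,\bar\nu)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cauchy}]
\emph{Step 1: the potentials have the same Hessian.} Consider two solutions, with associated objects $g^k=(A^k,\Sigma^k)$, $T^k$, $\varphi^k$, $H^k$, $P^k$ and $u^k$, for $k=0,1$. Let $\pi^k$ be the law of $(\xi,\Gamma(Y^k))$. Let $B^k$ be a planar Brownian motion started at $g^k$ and stopped at its exit time $\tau$ from $\HH$. Then $M^k:=H^k(B^k)$ is an $L^2$-bounded continuous martingale with terminal value $\varphi^k(B^k_\tau)$, and $(M_0^k,M^k_\tau)\sim\pi^k$.

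Condition on the starting point, and apply It\^o's formula to $u^j(M^k)$ up to the exit times $\tau_n$ of a compact exhaustion of $\HH$. By Jensen's inequality and Fatou's lemma, the conditional expectation of $u^j(M^k_{\tau_n})$ converges to that of $u^j(M^k_\tau)$. Using \eqref{eq:MA} and integrating over the starting point, we get
\begin{align*}
 I_{jk}&:=\int\Bigl(\int u^j\,d\pi^k_x-u^j(x)\Bigr)\mu(dx)\\
 &\phantom{:}=\EE\int_0^\tau\tfrac12\tr\bigl(\nabla^2u^j\,(\nabla^2u^k)^{-1}\bigr)(M^k_t)\;|\det P^k(B^k_t)|\,dt.
\end{align*}
Since $|\det P|\le\frac12\tr(PP^{\mathsf T})$, we have $I_{kk}=\Scal(M^k)\le\frac12\EE|M^k_\tau-M^k_0|^2<\infty$. So $u^k$ is finite $\bar\nu$-a.e., and Lemma~\ref{lem:gap} gives $I_{00}=I_{01}$ and $I_{11}=I_{10}$.

Both Hessians are positive definite with determinant one. Hence the half-trace above is at least one, with equality only where they coincide. It follows that
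\[
 I_{00}=I_{01}\ge I_{11}=I_{10}\ge I_{00}.
\]
Equality holds throughout. Since the Green function of $\HH$ is positive, $\nabla^2u^0=\nabla^2u^1$ on $D$.

\emph{Step 2: the solutions differ by an affine map.} Let $h:=(H^1)^{-1}\circ H^0$. By Step~1 and \eqref{eq:MA}, $\mathrm Dh\,\mathrm Dh^{\mathsf T}$ is a multiple of the identity at each point. So $h$ is a conformal or anticonformal automorphism of $\HH$, and it acts on $\RR\cup\{\infty\}$ as a M\"obius map. By the invariance of harmonic measure and the injectivity of the Poisson extension, $T^0=T^1\circ h$ a.e.\ on $\RR$.

If $h$ were decreasing, $T^0$ would be a.e.\ constant on each side of the pole of $h$, and $\nu$ would be carried by two points. If $h$ were increasing with a finite pole $t$, we would have $T^0(t-)=\sup T^1>\inf T^1=T^0(t+)$. Both cases are impossible, so $h$ is increasing and affine. From $H^0(g^0)=\xi=H^1(g^1)$ we get $g^1=h\circ g^0$, and then $Y^1=Y^0$ a.s.

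\emph{Step 3: optimality.} Let $N$ be a competitor. It takes values in $\overline D$. For $0<r<1$, the function $u_r(x):=u^0(x_0+r(x-x_0))$ is smooth and convex near $\overline D$, and satisfies $u_r\le u^0$ and $\det\nabla^2u_r=r^4$. It\^o's formula with localization, the arithmetic--geometric mean inequality and Jensen's inequality give
\[
 r^2\,\EE\Bigl[\int_0^\infty\sqrt{\det(d\langle N\rangle_t/dk_t)}\,dk_t\Bigm|N_0\Bigr]\le\EE[u^0(N_\infty)\mid N_0]-u_r(N_0).
\]
Let $r\uparrow1$ and then take expectations. By Lemma~\ref{lem:gap}, $\Scal(N)\le I_{00}=\Scal(M^0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonunique}}

For translations, and under regularity assumptions, the Jacobian of the $n$-atomic map is a definite sum of symmetric rank-one matrices \cite{AM26a}. Here the rank-one terms are not symmetric, and we show that the determinant can change sign.

\emph{Step 1: the Jacobian.} Let $n=4$, and let all $q_i$ equal a law $q$ with a smooth positive density. By affine invariance we may fix $g_4$ at any element of $\HH$, in place of $\id$. Let $\nu$ have atoms $y_0<\dots<y_6$, and write
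\[
 \Gamma(y_k)-\Gamma(y_{k-1})=d_k(1,s_k),\qquad d_k>0,\quad s_1<\dots<s_6.
\]
The jump points $t_1<\dots<t_6$ of $T_\bg$ are determined by $F_{\beta_\bg}(t_k)=F_\nu(y_{k-1})$, so they depend smoothly on $\bg$. If $F_i$ and $\rho_i$ denote the distribution function and the density of $(g_i)_\#q$, then
\[
 f_i=\Gamma(y_6)-\sum_{k=1}^6d_kF_i(t_k)\,(1,s_k).
\]
Encode a variation $(\dot a_i,\dot\sigma_i)$ by the affine function $\ell_i(t):=\dot a_i+(t-a_i)\dot\sigma_i/\sigma_i$, with $\ell_4=0$. The passage from $(\dot a_i,\dot\sigma_i)$ to the intercept and slope of $\ell_i$ has positive determinant. The variation of $F_i(t_k)$ is $\rho_i(t_k)(\dot t_k-\ell_i(t_k))$, and its average with weights $p_i$ vanishes. Eliminating $\dot t_k$, we find
\[
 p_i\dot f_i=\sum_k\sum_jd_k\,w_{ij}(t_k)\,(\ell_i-\ell_j)(t_k)\,(1,s_k),\qquad
 w_{ij}:=\frac{p_i\rho_i\,p_j\rho_j}{\sum_lp_l\rho_l}.
\]
Let $e_1,e_2,e_3$ be the standard basis of $\RR^3$, let $e_4:=0$, and put $v_{ij}(t):=(e_i-e_j)\otimes(1,t)\in\RR^6$. The Jacobian determinant of $(f_1,f_2,f_3)$ has the sign of $\det\mathsf K$, where
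\[
 \mathsf K:=\sum_{k=1}^6\sum_{i<j}d_k\,w_{ij}(t_k)\,v_{ij}(s_k)\,v_{ij}(t_k)^{\mathsf T}.
\]

\emph{Step 2: a point with positive determinant.} If $g_1=g_2=g_3=g_4$, then $\mathsf K=\Lambda\otimes C$, where
\[
 \Lambda=\sum_{i<j}p_ip_j(e_i-e_j)(e_i-e_j)^{\mathsf T},\qquad
 C=\sum_kc_k\binom1{s_k}\binom1{t_k}^{\mathsf T},\qquad c_k=d_k\rho_4(t_k).
\]
The matrix $\Lambda$ is positive definite, and $\det C=\sum_{k<l}c_kc_l(s_l-s_k)(t_l-t_k)>0$. Thus $\det\mathsf K>0$ at this point, whatever the choice of $L$, $q$, $\nu$ and the weights.

\emph{Step 3: a point with negative determinant.} Assign to $k=1,\dots,6$ the pairs
\[
 \iota(k)=14,\ 12,\ 24,\ 23,\ 34,\ 13.
\]
Let $R(t)$ be the matrix with columns $v_{\iota(k)}(t_k)$. To compute its determinant, describe $\ell_1,\ell_2,\ell_3$ by their slopes and by their values at $t_1,t_3,t_5$, respectively. This leaves a $3\times3$ determinant in the slopes. Up to a sign that does not depend on $t$, we find that $\det R(t)$ equals
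\[
 \Delta(t):=(t_2-t_1)(t_4-t_3)(t_6-t_5)-(t_3-t_2)(t_5-t_4)(t_6-t_1).
\]
Note that $\Delta(1,2,3,4,5,6)=-4$ and $\Delta(0,3,4,7,8,11)=16$. We now arrange that $\mathsf K$ is close to a positive multiple of $R(s)R(t)^{\mathsf T}$, with $\Delta(s)\Delta(t)<0$. In both cases we choose the $g_i$ and $t_k$ first, and then define the masses of $\nu$ by $F_\nu(y_{k-1})=F_{\beta_\bg}(t_k)$.

(a) Take $t_k=k$ and $s=(0,3,4,7,8,11)$, and put
\[
 P_1(t)=(t-\tfrac52)(t-\tfrac{11}2),\quad P_2(t)=-(t-\tfrac32)(t-\tfrac92),\quad P_3(t)=t-\tfrac72,\quad P_4(t)=0.
\]
The signs of these polynomials show that, at $t=k$, the two with indices in $\iota(k)$ are strictly larger than the other two. For $b>0$ define weights $p_i$ and Gaussian densities $\rho_i$ by
\[
 p_i\rho_i(t)=c_b\exp\bigl(b(P_i(t)-2t^2)\bigr),
\]
where $c_b$ is a normalizing constant. Put $d_k:=1/w_{\iota(k)}(t_k)$ and $y_k:=d_1+\dots+d_k$. Choose a strictly convex $L$ on $\RR$ whose chord over $[y_{k-1},y_k]$ has slope $s_k$. As $b\to\infty$, we have $d_kw_{ij}(t_k)\to0$ for $ij\ne\iota(k)$. Hence $\mathsf K\to R(s)R(t)^{\mathsf T}$, and $\det\mathsf K<0$ for large $b$.

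(b) Take $L(y)=y^2$ and $y_k=k$. Then $d_k=1$, $s_k=2k-1$ and $\Delta(s)=-32$. Take $t=(0,3,4,7,8,11)$, $p_i=\frac14$ and $g_i(z)=z+i/4$. The $24$ points $t_k-i/4$ are distinct. Choose a smooth positive density for $q$ which equals $1$ at $t_k-i/4$ if $i\in\iota(k)$, and $\varepsilon$ at the remaining ones. As $\varepsilon\downarrow0$, we have $\mathsf K\to\frac18R(s)R(t)^{\mathsf T}$. So $\det\mathsf K<0$ for small $\varepsilon$.

\emph{Step 4: conclusion.} The Jacobian determinant of an injective $C^1$ map of $\RR^6$ into itself cannot take both signs. Indeed, the degree of such a map on a large ball is constant on the connected image of the open ball, and it equals the sign of the determinant at each regular point. Hence there are $\bg\ne\bg'$ with $g_4=g_4'$ and $f(\bg)=f(\bg')$.

Let $\xi=f_i(\bg)$ with probability $p_i$. By \eqref{eq:inj}, both $g_i$ and $g_i'$ are functions of $f_i(\bg)$. We obtain two location--scale $q$-Bass martingales, and the data are $L$-irreducible by Theorem~\ref{thm:main}. If the two laws of $(\xi,Y)$ agreed, then $T_\bg\circ g_i=T_{\bg'}\circ g_i'$ a.e.\ for each $i$, since these are non-decreasing maps with the same image of $q$. The case $i=4$ would give $T_\bg=T_{\bg'}$ a.e., and then \eqref{eq:inj} would give $\bg=\bg'$. \qed

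\appendix
\section{Postponed proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:irr}]
Let $N\sim\eta\in\Prob_1(\RR)$, let $c$ be a $p$-quantile of $\eta$, and let $\chi$ be a random variable with $0\le\chi\le1$ and $\EE\chi=p\in(0,1)$. Since $U_\eta(p)=cp-\EE(N-c)^-$, we have
\begin{equation}\label{eq:bathtub}
 \EE[\chi N]-U_\eta(p)=\EE\bigl[\chi(N-c)^++(1-\chi)(N-c)^-\bigr]\ge0.
\end{equation}
Equality is attained by a suitable function $\chi$ of $N$. The choice $\chi=p$ gives $U_\eta(p)\le p\mean(\eta)$.

\emph{Proof of (i).} If $\nu$ were carried by two points, some $\bar\nu_\theta$ would be a Dirac mass. Then $U_{\bar\nu_\theta}(p)=p\langle\theta,m\rangle\ge U_{\mu_\theta}(p)$, contrary to irreducibility. Both operations on $\xi$ preserve the mean and keep the values in the open convex set $\Ocal$. The contraction replaces $U_{\mu_\theta}(p)$ by $(1-s)p\langle\theta,m\rangle+sU_{\mu_\theta}(p)$, which is at least as large. If $\xi'\sim\mu'$ is a conditional expectation of $\xi$, choose a function $\chi$ of $\xi'$ that gives equality in \eqref{eq:bathtub}. Then $U_{\mu'_\theta}(p)=\EE[\chi\langle\theta,\xi\rangle]\ge U_{\mu_\theta}(p)$.

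\emph{Proof of (ii).} Suppose that $p:=\PP(E)\in(0,1)$. Then at least one of $y_-,y_+$ belongs to $J$. There are a unit vector $\theta$ and $c\in\RR$ such that $N:=\langle\theta,\Gamma(Y)\rangle$ satisfies $N\le c$ on $E$ and $N\ge c$ outside $E$. Indeed, if both points belong to $J$, use the chord through $\Gamma(y_\pm)$, or a supporting line when they coincide. Otherwise use the vertical line through the one that belongs to $J$. Now $c$ is a $p$-quantile of $N$, and \eqref{eq:bathtub} gives
\[
 U_{\bar\nu_\theta}(p)=\EE[\mathbf 1_EN]=\EE[\mathbf 1_E\langle\theta,\xi\rangle]\ge U_{\mu_\theta}(p).
\]
This contradicts irreducibility.

\emph{Proof of (iii).} The means agree, and $\xi\in\Ocal$ a.s.\ by the strict Jensen inequality. Fix $\theta$ and $p$. Let $N:=\langle\theta,\Gamma(Y)\rangle$, with $p$-quantile $c$, and let $\chi$ be a function of $\xi$ that attains $U_{\mu_\theta}(p)$. Then $U_{\mu_\theta}(p)=\EE[\chi N]\ge U_{\bar\nu_\theta}(p)$. In case of equality, \eqref{eq:bathtub} shows that $N\le c$ on $\{\chi>0\}$ and $N\ge c$ on $\{\chi<1\}$. Both events belong to $\Gcal$ and have positive probability. By assumption, $\hull(\bar\nu)$ then lies in both half-planes, hence in a line. A line meets $\Gamma(J)$ in at most two points, which is a contradiction.
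\end{proof}

The next proof writes a convex envelope as a superposition of creases along non-crossing chords, in the spirit of Thurston's bending measure.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $S$ be the set of points of $\Gamma(J)\cap\supp(\bar\nu)$ at which $u$ is finite, so that $\bar\nu(S)=1$. Choose increasing finite sets $S_k\subseteq S$ such that the graph of $u$ over $\bigcup_kS_k$ is dense in its graph over $S$. The convex hulls $K_k$ of $S_k$ are polygons with vertex set $S_k$, and they eventually contain each compact subset of $D$. Fix $x_0\in D$. We may assume that it is interior to all $K_k$.

Let $v_k$ be the largest convex function on $K_k$ that agrees with $u$ on $S_k$. Then $v_k\ge u$, and $v_k$ decreases on $D$ to a finite convex function $v\ge u$. The cells on which $v_k$ is affine have their vertices in $S_k$, so they are separated by non-crossing diagonals of $K_k$. Let $\alpha_k$ be the affine function that agrees with $v_k$ on a cell containing $x_0$. Adding the changes of slope across the diagonals, we get
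\[
 v_k=\alpha_k+\int\ell^+\,\lambda_k(d\ell)\qquad\text{on }K_k.
\]
Here $\lambda_k$ is a finitely supported positive measure on the locally compact space $\mathcal L$ of affine functions $\ell$ with $|\nabla\ell|=1$, $\ell(x_0)\le0$ and $\sup_D\ell>0$.

The $\alpha_k$ support the locally uniformly bounded functions $v_k$ at $x_0$, so their coefficients are bounded. For $x\in D$, the function $\ell\mapsto\ell^+(x)$ is continuous with compact support in $\mathcal L$, and its integrals against $\lambda_k$ are bounded. Every element of $\mathcal L$ is positive at some $x\in D$, so the $\lambda_k$ are locally uniformly bounded. Along a subsequence, $\alpha_k\to\alpha$ and $\lambda_k\to\lambda$ vaguely, and
\[
 v=\alpha+\int\ell^+\,\lambda(d\ell)\qquad\text{on }D.
\]
Define $v$ on $\overline D$ by the same formula. Both $u$ and $v$ are convex and lower semicontinuous, so their boundary values are their limits along segments from $x_0$. Hence $v\ge u$ on $\overline D$, and $v\le v_k=u$ on $S_k$. By lower semicontinuity of $v$ and the choice of the $S_k$, we get $v=u$ on $S$.

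For $\pi\in\Mart(\mu,\bar\nu)$ and $\mu$-a.e.\ $x$, it follows that
\[
 \int u\,d\pi_x-u(x)=(v-u)(x)+\int\Bigl(\int\ell^+d\pi_x-\ell^+(x)\Bigr)\lambda(d\ell).
\]
The first term and the integrand are non-negative. By Tonelli's theorem, the $\mu$-integral equals $\int(v-u)\,d\mu+\int\bigl(\int\ell^+d\bar\nu-\int\ell^+d\mu\bigr)\lambda(d\ell)$, which does not depend on $\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
We may assume that $V$ contains the constants. Let $\pi_1^0$ be uniform on $(0,\frac14)\cup(\frac12,\frac34)$ and let $\pi_2^0:=2\nu-\pi_1^0$. We claim that $\pi_i:=(1-\varepsilon)\pi_i^0+\varepsilon\nu$ has the required property for small $\varepsilon>0$.

Otherwise there are $\varepsilon_k\to0$ and corresponding $g_{1,k},g_{2,k},T_k$. Let $\pi_{i,k}\le2\nu$ be the law of $T_k(g_{i,k}(Z))$. The measure $\pi_1^0$ is the unique minimizer of $\int(y-\frac14)(y-\frac12)(y-\frac34)\,\pi(dy)$ over $0\le\pi\le2\nu$. The convergence of the first three moments therefore implies $\pi_{i,k}\to\pi_i^0$ for $i=1,2$.

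The functions $g_{i,k}$ are not constant. After a common increasing affine change, we may assume that $g_{1,k}(0)=0$ and $\|g_{1,k}\|+\|g_{2,k}\|=1$ for a fixed norm on $V$. Along a subsequence, $g_{i,k}\to g_i$. Let $Q_{i,k}$ and $Q_i$ be the quantile functions of $g_{i,k}(Z)$ and $g_i(Z)$. The law of $g_i(Z)$ has connected support, so $Q_i$ is continuous and $Q_{i,k}\to Q_i$ on $(0,1)$.

The number $T_k(Q_{i,k}(s))$ is an $s$-quantile of $\pi_{i,k}$. For $s\ne\frac12$ it thus converges to the $s$-quantile of $\pi_i^0$. Since the supports of $\pi_1^0$ and $\pi_2^0$ interlace and $T_k$ is non-decreasing, we obtain
\[
 Q_1(s)\le Q_2(s')\le Q_1(t)\le Q_2(t')\qquad\text{for }s,s'\in(0,\tfrac12),\quad t,t'\in(\tfrac12,1).
\]
By continuity at $\frac12$, the function $Q_2$ on $(0,\frac12)$ and the function $Q_1$ on $(\frac12,1)$ are equal to one and the same constant. An analytic function with a level set of positive measure is constant. Hence $g_1=g_2=g_1(0)=0$, which contradicts the normalization.
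\end{proof}

\end{document}
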